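\documentclass[12pt]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem*{remark*}{Remark}

\newcommand{\e}{\epsilon}
\newcommand{\s}{\sigma}
\newcommand{\tr}{\operatorname{tr}}
\DeclareRobustCommand{\sfir}{\genfrac[]{0pt}{}}
\DeclareRobustCommand{\ssec}{\genfrac\{\}{0pt}{}}

\title[A counting proof of the bipartite Harer-Zagier formula]{A short counting proof of\\ the bipartite Harer-Zagier formula}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We give a short, self-contained proof of the genus generating function for the orientable gluings of one polygon with $kM$ sides to $k$ polygons with $M$ sides. A gluing whose vertices are colored with $N$ colors determines a set of $N-1$ sides and colors. We show that this set never contains a whole polygon, and that every set with this property occurs exactly $(kM)!$ times. The formula then follows by inclusion-exclusion. No characters, symmetric functions or matrix integrals are needed.
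\end{abstract}

\maketitle

\tableofcontents

\section{Introduction}

Let $\e_g(k)$ be the number of ways to glue the sides of a $2k$-gon in pairs so as to form an orientable surface of genus $g$. Harer and Zagier determined these numbers on their way to the Euler characteristic of the moduli space of curves.

\begin{theorem}[Harer-Zagier \cite{HZ}]\label{thm:HZ}
For every $k\geq 1$ and every integer $N$,
\[
\sum_{g\geq 0}\e_g(k)\,N^{k+1-2g}=(2k-1)!!\sum_{l=0}^{k}2^l\binom{k}{l}\binom{N}{l+1}.
\]
\end{theorem}

Dubach and Mai \cite{DM} study a bipartite version of this problem. Take one large polygon with $kM$ sides and $k$ small polygons with $M$ sides each, all oriented and with labeled sides. A \emph{pairing} matches the sides of the large polygon bijectively with the sides of the small ones. Gluing the matched sides without twists produces a connected orientable surface, and $\e_g(k,M)$ denotes the number of pairings for which its genus is $g$. The main theorem of \cite{DM} is the following, where $F_m^+(x)=x(x+1)\cdots(x+m-1)$.

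\begin{theorem}[Bipartite generating function]\label{thm:main}
For all $k,M\geq 1$ and every integer $N$,
\begin{equation}\label{eq:main}
\sum_{g=0}^{\lfloor k(M-1)/2\rfloor}\e_g(k,M)\,N^{k(M-1)+1-2g}
=\frac{1}{kM+1}\sum_{l=0}^{k}(-1)^l\binom{k}{l}F^+_{kM+1}(N-lM).
\end{equation}
\end{theorem}

We prove it by finding what the right-hand side counts. The argument allows the small polygons to have any sizes $\lambda_1,\dots,\lambda_k\geq1$, the large one having $n=\lambda_1+\dots+\lambda_k$ sides. Let $E$ be the set of the $n$ sides of the small polygons, and let $[N]=\{1,\dots,N\}$ be a set of colors, disjoint from $E$. Put
\[
T(N)=\sum_{\text{pairings}}N^{v},
\]
where $v$ is the number of vertices left after the gluing.

\begin{theorem}[Subset form]\label{thm:subsets}
For every integer $N\geq1$, the number $T(N)$ is $n!$ times the number of $(N-1)$-element subsets of $E\sqcup[N]$ that omit at least one side of every small polygon.
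\end{theorem}

The formula has several earlier proofs. Dubach and Mai write $T(N)$ as a moment of a complex Ginibre matrix. They split the powers of its eigenvalues into independent blocks and evaluate a signed sum over pairs of permutations in each block. Characters of the symmetric group were applied to the problem by Jackson \cite{Jackson} and more recently by Chen \cite{Chen}. The shortest earlier proof we know is that of Stanley \cite[Theorem 3.1 and the note following it]{Stanley}, whose result covers arbitrary sizes and is equivalent to Theorem \ref{thm:subsets}. It rests on four results about symmetric functions: the Schur function expansion for factorizations of the identity, the values of the irreducible characters on a long cycle, the hook-content formula, and the generating function of the hook characters.

The closest work in method is the proof of Theorem \ref{thm:HZ} by Lass \cite{Lass}. He reads a colored gluing as an Eulerian tour and applies the BEST theorem \cite{AEB}, which describes a tour through its last exits. Bernardi \cite{Bernardi} and Bernardi and Morales \cite{BM} developed this into bijections with tree-rooted maps and constellations. On that route to the bipartite problem, one colors the small polygons as well as the vertices and counts the resulting tree-rooted maps. Prescribed sizes are then recovered by passing from monomial to power sum symmetric functions, as in \cite{BDMS}.

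We borrow the tours from Lass, and Lemma \ref{lem:bijection} is the last-exit argument of \cite{AEB}, proved here in the form we need. Our contribution is to keep the polygons fixed and to sort the tours by their \emph{set} of last exits. All the classes turn out to have the same size $n!$ (Lemma \ref{lem:count}). We see this by adding edges to a forest one at a time, as in Pitman's proof of Cayley's formula \cite{Pitman}. There are then no maps to enumerate and no change of basis to perform, and the only outside fact used in proving Theorem \ref{thm:main} is Euler's formula.

\medskip
\noindent The paper is organized as follows.
\begin{itemize}
\item Section \ref{sec:prelim} expresses $T(N)$ as a number of tours.
\item Section \ref{sec:first} shows the encoding of a tour on an example.
\item Section \ref{sec:general} proves Theorems \ref{thm:subsets} and \ref{thm:main}, and extracts the coefficients $\e_g(k,M)$.
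\item Section \ref{sec:epilogue} reads off Theorem \ref{thm:HZ} from the case $M=2$.
\end{itemize}

\subsection{Notations}
We direct the sides of the small polygons counterclockwise, and write $\s(e)$ for the side that follows $e$ in its polygon. Thus $\s$ is a permutation of $E$ whose cycles are the small polygons. We set $\Omega=E\sqcup[N]$. In a directed graph, a loop counts as a cycle.

\section{Preliminaries: colorings and tours}\label{sec:prelim}

Given a map $f:E\to[N]$, regard each side $e$ as an \emph{arrow} from the color $f(e)$ to the color $f(\s(e))$. Since $\s$ is a bijection, the arrows are \emph{balanced}: as many enter each color as leave it.

\begin{definition}
A \emph{tour} is a map $f:E\to[N]$ together with an ordering $e_1,\dots,e_n$ of $E$ in which the arrows form a closed walk, that is,
\begin{equation}\label{eq:tour}
f(\s(e_j))=f(e_{j+1})\qquad(1\leq j\leq n,\quad e_{n+1}=e_1).
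\end{equation}
The color $f(e_1)$, where the walk starts and ends, is its \emph{root}.
\end{definition}

\begin{lemma}\label{lem:tours}
For $N\geq 1$, there are exactly $T(N)$ tours.
\end{lemma}

\begin{proof}
Direct and number the sides of the large polygon clockwise. A pairing is an ordering $e_1,\dots,e_n$ of $E$, with $e_j$ glued to side $j$ in the same direction. The corner between sides $j$ and $j+1$ is glued to the tail of $\s(e_j)$ and to the tail of $e_{j+1}$, and these gluings generate all the identifications of corners. So the $N^v$ ways to give each vertex a color correspond to the maps $f$ satisfying \eqref{eq:tour}, where $f(e)$ is the color of the tail of $e$.
\end{proof}

\begin{remark*}
The theorem is also stated in \cite{DM} for the moment $\mathbb{E}\big[\tr G^{n}\,\overline{\prod_i\tr G^{\lambda_i}}\big]$ with all $\lambda_i=M$, where $G$ is an $N\times N$ matrix of independent standard complex Gaussians. This moment is the number of tours as well. Indeed, it expands as
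\[
\sum_{i_1,\dots,i_n}\ \sum_{f}\ \mathbb{E}\Big[G_{i_1i_2}\cdots G_{i_ni_1}\prod_{e\in E}\overline{G_{f(e)f(\s(e))}}\Big].
\]
As $\mathbb{E}[G_{ij}^{\,a}\overline{G_{ij}}^{\,b}]=a!\,\delta_{ab}$, each term counts the orderings of $E$ with $(f(e_j),f(\s(e_j)))=(i_j,i_{j+1})$ for all $j$ modulo $n$.
\end{remark*}

\section{Bipartite formula: a first case}\label{sec:first}

This example is not needed for the proof. Take $k=M=2$, $\s=(a\,b)(c\,d)$ and $N=3$, and consider the tour
\[
1\xrightarrow{\ a\ }2\xrightarrow{\ c\ }1\xrightarrow{\ d\ }2\xrightarrow{\ b\ }1 .
\]
After each color, list the arrows that leave it in the order of their use:
\[
L_1=(1,a,d),\qquad L_2=(2,c,b),\qquad L_3=(3).
\]
The root is $1$, and the last entries of the other two lists form the set $X=\{b,3\}$. Of the $21$ two-element subsets of $\Omega$, all but $\{a,b\}$ and $\{c,d\}$ arise in this way, each from $4!$ tours, as we are about to prove. Hence $T(3)=19\cdot24=456$, in agreement with $T(N)=16N^3+8N$.

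\section{Bipartite formula: the general case}\label{sec:general}

\subsection{The proof of the formula}
Fix $N\geq1$. Given a tour, let the list $L_i$ consist of the color $i$ followed by the arrows leaving $i$, in the order of their use. Let $\phi(e)$ be the entry just before the side $e$ in its list, and let $X$ be the set of last entries of the $N-1$ lists other than that of the root. We first characterize the pairs $(X,\phi)$ that occur.

\begin{definition}
A \emph{code} is a set $X\subset\Omega$ of size $N-1$ together with an injection $\phi:E\to\Omega\setminus X$, such that the following \emph{links} form no directed cycle on $\Omega$:
\[
\text{(I)}\quad \phi(e)\to e\quad\text{for } e\in E,
\qquad\qquad
\text{(II)}\quad a\to\s(a)\quad\text{for } a\in X\cap E.
\]
\end{definition}

\begin{lemma}\label{lem:bijection}
The map sending a tour to $(X,\phi)$ is a bijection from tours to codes.
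\end{lemma}

\begin{proof}
Start from a tour. A link (I) moves forward within a list. A link (II) starts at the last exit $a$ from a non-root color, to which the walk never returns. It ends in the list of $f(\s(a))$, a color that the walk visits after using $a$. So it leads to a color whose last visit is strictly later. Hence the links form no cycle, and $(X,\phi)$ is a code.

Now start from a code. As $\phi$ is injective and there is no cycle, the links (I) partition $\Omega$ into $N$ lists $L_i$, each beginning with its color $i$. Their last entries are the elements outside $\phi(E)$, namely those of $X$ and one more, which ends some list $L_r$. A tour with this code must have $f(e)=i$ for $e\in L_i$, start at $r$, and always take the first unused arrow in the list of the current color.

Run this walk until it is stuck. By balance, it can only be stuck at $r$. So $L_r$ is used up, and the unused arrows are still balanced. Suppose that some list is not used up. Its last entry $a$ is then an unused arrow, and $a\in X$. By balance, some unused arrow leaves $f(\s(a))$, so the list containing $\s(a)$ is not used up either. Links lead from $a$ to $\s(a)$ and on to the last entry of that list, where the argument can be repeated. We could thus follow links forever, which is impossible without a cycle. The walk therefore uses every arrow, and it is the unique tour with code $(X,\phi)$.
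\end{proof}

\begin{lemma}\label{lem:count}
Let $X\subset\Omega$ have size $N-1$. The number of codes $(X,\phi)$ is $0$ if $X$ contains a cycle of $\s$, and $n!$ otherwise.
\end{lemma}

\begin{proof}
The links (II) depend only on $X$, and they form a cycle exactly when $X$ contains a cycle of $\s$. Suppose that it does not, and choose the values $\phi(e)$ one at a time, in a fixed order, without creating a cycle. Call an element of $\Omega\setminus X$ \emph{free} if it has not been chosen yet. At the start there are $n+1$ free elements.

At every stage, links end at sides, free elements have no outgoing link, and every other side has exactly one. So the path of links starting from $e$ ends at a free element $y$, possibly $e$ itself. Choosing $\phi(e)=y$ creates a cycle, while choosing any other free element does not. The successive numbers of choices are therefore $n,n-1,\dots,1$.
\end{proof}

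Lemmas \ref{lem:tours}, \ref{lem:bijection} and \ref{lem:count} together prove Theorem \ref{thm:subsets}.

\begin{proof}[Proof of Theorem \ref{thm:main}]
Let all the small polygons have $M$ sides, so that $n=kM$. Euler's formula $v-n+(k+1)=2-2g$, with $v\geq1$, shows that the left-hand side of \eqref{eq:main} is $T(N)$.

Let $N\geq1$. A set $X\subset\Omega$ of size $N-1$ contains $l$ given polygons exactly when its complement, of size $n+1$, lies among the other $N+n-lM$ elements. Theorem \ref{thm:subsets} and inclusion-exclusion give
\[
T(N)=n!\sum_{l=0}^k(-1)^l\binom{k}{l}\binom{N+n-lM}{n+1}
=\frac{1}{n+1}\sum_{l=0}^k(-1)^l\binom{k}{l}F^+_{n+1}(N-lM).
\]
The two ends are polynomials in $N$, so they agree for every $N$.
\end{proof}

For arbitrary sizes, the same computation gives Stanley's formula in the form
\[
T(N)=\frac{1}{n+1}\sum_{S\subset\{1,\dots,k\}}(-1)^{|S|}\,F^+_{n+1}\Big(N-\sum_{i\in S}\lambda_i\Big).
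\]

\subsection[The coefficients]{The coefficients $\e_g(k,M)$}
The closed form in \cite{DM} follows by the expansion used there, which we include for completeness. Write $\sfir{m}{j}$ for the coefficient of $x^j$ in $F_m^+(x)$, and $\ssec{m}{k}$ for the number of partitions of an $m$-set into $k$ blocks.

\begin{theorem}[Bipartite coefficients]
For all $k,M\geq1$ and $g\geq0$, with $n=kM$,
\[
\e_g(k,M)=\frac{(-1)^kk!}{n+1}\sum_{p=0}^{2g}\sfir{n+1}{n+1-2g+p}\binom{n+1-2g+p}{k+p}\ssec{k+p}{k}(-M)^{k+p}.
\]
\end{theorem}

\begin{proof}
Put $v=n-k+1-2g$. If $v<0$, then $\e_g(k,M)=0$ and every term on the right vanishes. Otherwise, the coefficient of $N^v$ in \eqref{eq:main} is
\[
\e_g(k,M)=\frac1{n+1}\sum_{m=0}^{n+1-v}\sfir{n+1}{v+m}\binom{v+m}{m}(-M)^m\sum_{l=0}^k(-1)^l\binom{k}{l}l^m .
\]
Counting surjections by inclusion-exclusion shows that the inner sum is $(-1)^kk!\ssec{m}{k}$, which is zero for $m<k$. Substitute $m=k+p$.
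\end{proof}

\section{Epilogue: the original Harer-Zagier formula}\label{sec:epilogue}

Take $M=2$. Collapsing each $2$-gon to an edge turns a pairing into a gluing of the $2k$-gon with itself, of the same genus. As noted in \cite{DM}, each such gluing arises $2^kk!$ times, so $\e_g(k,2)=2^kk!\,\e_g(k)$.

A set counted in Theorem \ref{thm:subsets} now consists of one side from each of $l$ of the $2$-gons, for some $l$, together with all but $l+1$ of the colors. Therefore, for $N\geq1$,
\[
\sum_{g\geq0}\e_g(k)\,N^{k+1-2g}=\frac{(2k)!}{2^kk!}\sum_{l=0}^k2^l\binom{k}{l}\binom{N}{l+1}.
\]
Both sides are polynomials in $N$ and $(2k)!/(2^kk!)=(2k-1)!!$, so this is Theorem \ref{thm:HZ}.

\end{document}
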